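\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Rate--Reliability Function of Active Sequential Hypothesis Testing with Byzantine Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the identification of one of $e^{RN}$ states, within an average of $N$ time steps, by adaptive queries to $s$ noisy sensors. An unknown set of $c<s/2$ sensors is controlled by an adversary who knows the state and sees all queries and reports. The honest sensors are independent finite-alphabet channels with positive transition probabilities, and the queries are unrestricted. We give a single-letter formula for the optimal error exponent at every rate $R>0$, and we construct a detector and an attack that form a Nash equilibrium. This extends Burnashev's theorem to Byzantine sensors. For identical sensors and $s\ge3c$, the exponent is the smaller of two linear functions of $R$, one of which has a slope determined by Gallager's function. For identical sensors and every $c<s/2$, a compromised sensor costs two sensors as $R\to0$, as in binary testing, but exactly one sensor on an interval of high rates.
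\end{abstract}

\section{Introduction}

A monitoring system that draws on many sensors has to expect that some of them will be captured and made to lie. When the state is a single bit, the cost of this is well understood. Li, Mo and Hao~\cite{li} showed that, if $c$ of $s$ sensors are compromised, the best error exponent per unit of expected delay is that of $s-2c$ honest sensors. The attacker enforces this limit by imitating the opposite hypothesis, and the detector reaches it by a vote.

A position or a plant state is not a single bit. Locating a point of $[0,1]^d$ to accuracy $e^{-RN/d}$ means identifying one of about $e^{RN}$ cells, and a system that must do this quickly steers its sensors according to what it has learned. Resolution then competes with reliability for the same $N$ time steps. Without an attacker, the trade-off is given by Burnashev's theorem~\cite{burnashev}. For $s$ identical sensors the best error exponent is $sK-KR/C$, where $C$ is the capacity of a sensor and $K$ is the largest divergence between two of its output distributions. It is attained by searching for a candidate and then confirming it with a binary test~\cite{yamamoto}.

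Putting these two results together suggests an answer under attack: search at the rate $(s-c)C$ of the honest sensors, then confirm by a vote. The resulting exponent would be
\begin{equation}\label{eq:naive}
(s-2c)K\left(1-\frac{R}{(s-c)C}\right).
\end{equation}
We show that, for $1\le c<s/2$, this is strictly suboptimal at every rate $0<R<(s-c)C$. A sensor cannot slow down the search without giving evidence against itself, and that evidence can be used in the final decision. The attacker therefore has to decide how much to reveal.

In this paper we solve the resulting game, for finite-alphabet sensors with positive transition probabilities and an attacker who knows the state and sees all queries and reports. Theorem~\ref{th:eq} gives the value and an equilibrium pair for every $c<s/2$, and the sensors may be different. For identical sensors with $s\ge3c$, Theorem~\ref{th:closed} reduces the value to
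\begin{equation}\label{eq:intro}
\min\left\{(s-2c)K-\rho^*R,\ \ (s-c)K-\frac KC R\right\},
\qquad\text{where}\quad (s-c)\rho^*C+cE_0(\rho^*)=(s-2c)K
\end{equation}
and $E_0$ is Gallager's function. The first term comes from an attack that only partly degrades its sensors during the search and flips them afterwards. The second is Burnashev's exponent for $s-c$ sensors that are known to be honest. For $2c<s<3c$ we determine exactly when \eqref{eq:intro} remains valid at all rates.

\textit{Related Work:}

Detection with Byzantine sensors has been studied for large networks~\cite{marano}, fixed sample sizes~\cite{ren}, sequential tests~\cite{li}, change detection~\cite{fellouris,huang} and authenticated networks~\cite{mallick}. Sequential tests against an adversary who perturbs the sampling distribution are treated in~\cite{pan,modak}. In these works the number of hypotheses is fixed, which corresponds to rate zero.

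Active testing among exponentially many hypotheses with unrestricted queries is equivalent to variable-length coding with feedback. See~\cite{naghshvar} for this connection and~\cite{tsiligkaridis} for search with several honest sensors. In coding language, we find the variable-length reliability function of $s$ parallel channels with feedback, $c$ of which are controlled by an adversary who knows the message. The closest earlier work in that direction concerns a channel that is unknown but fixed. Tchamkerten and Telatar~\cite{tchamkerten} showed that Burnashev's exponent is universally attainable for some families of channels and not for others, and Mahajan and Tatikonda~\cite{mahajan} gave bounds for finite families. A Byzantine sensor can in addition react to the state and to the progress of the search.

Several of our tools are borrowed. The flip attack and the vote follow~\cite{ren,li}. Search, confirmation and restart are due to Yamamoto and Itoh~\cite{yamamoto}, and the division of the converse into two stages follows Berlin et al.~\cite{berlin}. Shrinking a list of candidates by feedback goes back to Ahlswede~\cite{ahlswede}. Signalling an earlier mistake by a constant input is Kudryashov's idea~\cite{kudryashov}, and its exponent was found in~\cite{borade,nakiboglu}. The queries are chosen by Blackwell's approachability argument~\cite{blackwell} in its queueing form~\cite{tassiulas}. What is new is an exact account of the evidence that the search yields against each possible compromised set, and an attack showing that no detector can collect more.

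Section~\ref{sec:problem} defines the game. Section~\ref{sec:pair} gives its value, the attack and the detector. Section~\ref{sec:closed} evaluates the value for identical sensors, Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\textit{Notations:} Logarithms are natural and $\KL$ is the Kullback--Leibler divergence. For an input law $P$ and a channel $V$, we write $P\circ V$ for the joint law, $PV$ for the output law and $I(P,V)$ for the mutual information. We put $\KL(V\|W|P)=\sum_xP(x)\KL(V(\cdot|x)\|W(\cdot|x))$. The type of a word is its empirical distribution. Asymptotic notation refers to $N\to\infty$ with the sensors, $c$ and $R$ fixed.

\section{Problem Formulation}\label{sec:problem}

\subsection{Active Hypothesis Testing}

Fix a rate $R>0$. For each $N$, the unknown state $\theta$ lies in $\Theta=\{1,\dots,M\}$, where $M=\lceil e^{RN}\rceil$. Sensor $i\in\Sc=\{1,\dots,s\}$ is described by a channel $W_i$ from $\Xc$ to $\Yc$. At time $k\ge1$ the detector sends it a \emph{query}, which is an arbitrary map $q_{k,i}:\Theta\to\Xc$. An honest sensor reports
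\[
y_{k,i}\sim W_i\big(\cdot\,|\,q_{k,i}(\theta)\big).
\]
Given the state, the past and the current queries, the honest reports are independent.

\begin{assumption}[Sensors]\label{as:sensors}
The alphabets $\Xc,\Yc$ are finite, all entries of the $W_i$ are at least some $p_0>0$, and no $W_i$ has all its rows equal.
\end{assumption}

Thus the constants
\[
C_i\triangleq\max_PI(P,W_i),\qquad K_i\triangleq\max_{x,x'}\KL\big(W_i(\cdot|x)\,\|\,W_i(\cdot|x')\big)
\]
are positive and finite. When $\Xc=\{0,1\}$, a query is a region, and the sensor samples from one of two distributions according to whether the state lies in it.

\subsection{Byzantine Attack}

\begin{assumption}[Sparse Attack]\label{as:sparse}
Before time $1$ the attacker chooses, possibly at random, a set of $c$ sensors, where $s>2c$. This set then stays fixed. The detector knows $c$ but not the set.
\end{assumption}

\begin{assumption}[Attacker Knowledge]\label{as:know}
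The compromised reports at time $k$ are arbitrary randomized functions, with values in $\Yc$, of the state, all queries up to time $k$, all earlier reports and the honest reports at time $k$.
\end{assumption}

These three assumptions are in force throughout.

\begin{remark}
Both players are stronger than in~\cite{li}, where the sensors are passive and the attacker observes only its own sensors. In particular, our detector has no secret queries.
\end{remark}

\subsection{Performance Metric}

After each time $k\ge0$ the detector either stops with an estimate $\hat\theta\in\Theta$ or continues and selects the next queries. Its choices are drawn from distributions that depend on the queries and reports so far. Let $T$ be the stopping time. The \emph{history} $H_k$ consists of the queries and reports up to time $k$ and the decision taken after time $k$, which is either ``continue'' or the value of $\hat\theta$.

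A strategy $f$ specifies a detector for each $N$, and a strategy $g$ specifies an attack for each $N$. Their error probability and Average Sample Number are
\[
\alpha_N\triangleq\max_\theta\Pb^g_\theta[T<\infty,\ \hat\theta\ne\theta],\qquad D_N\triangleq\max_\theta\Eb^g_\theta[T].
\]
The detector's payoff is the error exponent that it obtains within the time budget:
\begin{equation}\label{eq:payoff}
\gamma(f,g)\triangleq
\begin{cases}
\liminf_{N\to\infty}\frac1N\log\frac1{\alpha_N},&\text{if }\limsup_{N\to\infty}D_N/N\le1,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
We seek a pair $(f^*,g^*)$ with $\gamma(f,g^*)\le\gamma(f^*,g^*)\le\gamma(f^*,g)$ for all $f$ and $g$.

\section{Equilibrium Strategy Pair}\label{sec:pair}

\subsection{Preliminary Results}

We first define the quantity that will be the value of the game. From now on $\Bc$ and $\Cc$ denote subsets of $\Sc$ of size $c$, and $\Fc$ denotes a subset of size at most $c$.

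Suppose that the sensors in $\Fc$ have visibly misbehaved and that the detector holds a candidate state. Before accepting it, the detector must exclude, for each $\Bc$, the possibility that the candidate is wrong and $\Bc$ is the compromised set. A vote produces evidence against this possibility at the rate
\begin{equation}\label{eq:kappa}
\kappa(\Fc,\Bc)\triangleq\min_{\Cc\supseteq\Fc}\ \sum_{i\notin\Bc\cup\Cc}K_i .
\end{equation}
This is positive because $s>2c$, and it is nondecreasing in $\Fc$.

The search also produces evidence. Suppose that the queries to sensor $i$ spread the remaining candidates over $\Xc$ according to a law $P$ and map the discarded states to a letter $z$. Suppose also that the sensor appears to act as a channel $V$. Define
\[
d^1_i(P,z,V)\triangleq\KL(V\|W_i|P),\qquad d^2_i(P,z,V)\triangleq\KL\big(PV\,\|\,W_i(\cdot|z)\big).
\]
These measure how unlikely the reports are for an honest sensor if the true state is still a candidate ($j=1$) or has already been discarded ($j=2$).

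Let $w$ be a probability distribution on the pairs $(\Bc,j)$ with $j\in\{1,2\}$, and let $\rho\ge0$. Put
\[
\kappa(\Fc,w)\triangleq\sum_{\Bc,j}w(\Bc,j)\kappa(\Fc,\Bc),\qquad
\lambda^j_i\triangleq\sum_{\Bc\not\ni i}w(\Bc,j),\qquad
\phi_i(P,z,V)\triangleq\rho I(P,V)+\sum_{j=1}^2\lambda^j_id^j_i(P,z,V).
\]
So $\phi_i$ is a weighted sum of information and evidence. The worth of one search step is $G(\Fc,w,\rho)\triangleq\sum_iG_i$, where
\begin{equation}\label{eq:G}
G_i\triangleq
\begin{cases}
\max_{P,z}\phi_i(P,z,W_i),&i\notin\Fc,\\
\max_{P,z}\min_V\phi_i(P,z,V),&i\in\Fc.
\end{cases}
\end{equation}
Call $(\Fc,w,\rho)$ \emph{feasible} if $G(\Fc,w,\rho)\le\kappa(\Fc,w)$, that is, if a search step is worth no more than a voting step. Define
\begin{equation}\label{eq:value}
\gamma^*(R)\triangleq\min_{(\Fc,w,\rho)\text{ feasible}}\big\{\kappa(\Fc,w)-\rho R\big\},
\qquad R_{\max}\triangleq\min_\Cc\sum_{i\notin\Cc}C_i .
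\end{equation}
The following properties are proved in Section~\ref{ap:basic}.

\begin{lemma}\label{lm:basic}
(1) The minimum in \eqref{eq:value} is attained, and $\gamma^*(R)>0$ if and only if $R<R_{\max}$.

(2) For all $\Fc$ and $w$, the number $\rho=(\kappa(\Fc,w)-\gamma^*(R))/R$ is nonnegative and satisfies $G(\Fc,w,\rho)\ge\kappa(\Fc,w)$.
\end{lemma}

We also use three standard facts about words of length $n$~\cite[Ch.~2]{ck}. Here $H(P)$ denotes entropy.
\begin{itemize}
\item[(T1)] There are at most $(n+1)^{|\Xc|}$ types on $\Xc$, and at least $(n+1)^{-|\Xc|}e^{nH(P)}$ words of each type $P$.
\item[(T2)] For a fixed output word, at most $e^{n(H(P)-I(P,V))}$ input words have joint type $P\circ V$ with it.
\item[(T3)] If a word of type $P$ is sent through $W$, the joint type of input and output is $P\circ V$ with probability at most $e^{-n\KL(V\|W|P)}$.
\end{itemize}

\subsection{Attack Strategy}

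Fix a minimizer $(\Fc,w,\rho)$ in \eqref{eq:value}. The attacker degrades the sensors in $\Fc$ until the true state first becomes the most likely one under some assumption about the compromised set. It then imitates a rival state.

Call $(k,i)$ a \emph{slot}. Order the slots by time and, within one time step, in a fixed order with $\Fc$ first. We recursively define channels $V_{k,i}$ and sets $\Ac_k\subseteq\Theta$ as functions of the history. The \emph{weight} of a state $\vartheta$ at any point is the product of $V_{l,i'}(y_{l,i'}|q_{l,i'}(\vartheta))$ over all earlier slots $(l,i')$.

At slot $(k,i)$, let $P_{k,i}$ be the law of $q_{k,i}(\vartheta)$ when $\vartheta$ is drawn from $\Theta\setminus(\Ac_0\cup\dots\cup\Ac_{k-1})$ in proportion to its weight. Let $z_{k,i}=q_{k,i}(1)$, and set
\[
V_{k,i}=
\begin{cases}
W_i,&i\notin\Fc,\\
(1-\frac1N)V^\circ+\frac1NW_i,&i\in\Fc,
\end{cases}
\qquad\qquad Q_{k,i}=P_{k,i}V_{k,i},
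\]
where $V^\circ$ minimizes $\phi_i(P_{k,i},z_{k,i},\cdot)$. Since $\phi_i$ is bounded and convex in $V$,
\begin{equation}\label{eq:step}
\phi_i(P_{k,i},z_{k,i},V_{k,i})\le G_i+O(1/N)\quad\text{for all }i.
\end{equation}
After time $k\ge0$, define for each $\Bc$ the likelihood
\[
\Lambda^\Bc_k(\vartheta)\triangleq\prod_{l\le k}\ \prod_{i\in\Bc}V_{l,i}(y_{l,i}|q_{l,i}(\vartheta))\prod_{i\notin\Bc}W_i(y_{l,i}|q_{l,i}(\vartheta)).
\]
Let $\Ac_k$ consist of the smallest maximizer of $\Lambda^\Bc_k$ for each $\Bc$, together with $\hat\theta$ if $T=k$. The switching time for state $\vartheta$ is
\[
\tau(\vartheta)\triangleq\min\{k\ge0:\ \vartheta\in\Ac_k\text{ or }T=k\},
\]
and we write $\tau=\tau(\theta)$. Let $\beta(\cdot|H_k)$ be the distribution on $\{\vartheta:\tau(\vartheta)=k\}$ proportional to the weights after time $k$. When one of the sets from which we draw is empty, any fixed distribution is used.

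For each $(\Bc,j)$, fix a set $\Cc\supseteq\Fc$ attaining \eqref{eq:kappa}, and define two attacks.

\textit{Delay attack.} Compromise $\Cc$. For $k\le\tau$, sensor $i\in\Cc$ reports from $V_{k,i}(\cdot|q_{k,i}(\theta))$. For $k>\tau$ it reports from $W_i(\cdot|q_{k,i}(\theta'))$. If $j=1$, the rival $\theta'$ is the smallest maximizer of $\Lambda^\Bc_\tau$ on $\Theta\setminus\{\theta\}$. If $j=2$, it is $\theta'=1$.

\textit{Decoy attack.} Compromise $\Bc$ and draw $\sigma\ge0$ from $\pi(k)=\frac1{(k+1)(k+2)}$. For $k\le\sigma$, sensor $i\in\Bc$ reports from $V_{k,i}(\cdot|q_{k,i}(\theta))$ if $j=1$, and from $Q_{k,i}$ if $j=2$. Then draw a decoy $\tilde\theta\sim\beta(\cdot|H_\sigma)$. For $k>\sigma$, sensors in $\Bc\setminus\Cc$ report from $W_i(\cdot|q_{k,i}(\tilde\theta))$, and sensors in $\Bc\cap\Cc$ report honestly.

The strategy $g^*$ draws $(\Bc,j)$ with probability $w(\Bc,j)\kappa(\Fc,\Bc)/\kappa(\Fc,w)$. It then runs the decoy attack with probability $1/N$ and the delay attack otherwise. It satisfies Assumptions~\ref{as:sparse} and~\ref{as:know}, and its definition does not involve $f$.

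To analyze it, fix $f$ and let $\theta$ be uniform. The law of $(\theta,H_\tau)$ is the same under all delay attacks. Under this law put
\[
t=\Eb[\tau],\qquad U=\Eb\sum_{k\le\tau}\sum_iI(P_{k,i},V_{k,i}),\qquad A^j_i=\Eb\sum_{k\le\tau}d^j_i(P_{k,i},z_{k,i},V_{k,i}).
\]
Let $T_{\Bc,j}$ be the mean of $T$ under the delay attack $(\Bc,j)$. The next lemma is proved in Section~\ref{ap:attack}.

\begin{lemma}\label{lm:attack}
Suppose that $\gamma(f,g^*)>E>0$. Then, for every $(\Bc,j)$ with $w(\Bc,j)>0$,
\begin{align}
U&\ge RN-o(N),\label{eq:info}\\
\sum_{i\notin\Bc}A^j_i+\kappa(\Fc,\Bc)(T_{\Bc,j}-t)&\ge EN-o(N).\label{eq:evid}
\end{align}
\end{lemma}

\begin{theorem}\label{th:attack}
For every $R>0$ and every detection strategy $f$,
\[
\gamma(f,g^*)\le\max\{\gamma^*(R),0\}.
\]
\end{theorem}

\begin{proof}
Suppose that $\gamma(f,g^*)>E>0$. Then $D_N\le N+o(N)$, and the mixing probabilities of $g^*$ give
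\begin{equation}\label{eq:mix}
\sum_{\Bc,j}w(\Bc,j)\kappa(\Fc,\Bc)T_{\Bc,j}\le\kappa(\Fc,w)N+o(N),
\end{equation}
where the sum is over the support of $w$. In particular $t=O(N)$. Average \eqref{eq:evid} with the weights $w$ and add $\rho$ times \eqref{eq:info}. By \eqref{eq:mix} and then \eqref{eq:step},
\begin{align*}
(E+\rho R)N&\le\rho U+\sum_{i,j}\lambda^j_iA^j_i+\kappa(\Fc,w)(N-t)+o(N)\\
&\le t\,G(\Fc,w,\rho)+\kappa(\Fc,w)(N-t)+o(N).
\end{align*}
By feasibility the right side is at most $\kappa(\Fc,w)N+o(N)$. Hence $E\le\kappa(\Fc,w)-\rho R=\gamma^*(R)$.
\end{proof}

\subsection{Detection Strategy}

Let $0<R<R_{\max}$, $E=\gamma^*(R)$ and $n=\lceil\sqrt N\rceil$. Choose letters $x^+_i,x^-_i$ with $\KL(W_i(\cdot|x^+_i)\|W_i(\cdot|x^-_i))=K_i$. The detector uses two subroutines.

A \emph{vote of length $\ell$} on a set $\Dc\subseteq\Theta$ repeats, for $\ell$ steps, the queries that map $\Dc$ to $x^+_i$ and all other states to $x^-_i$. Sensor $i$ votes yes if the type of its reports is within $\ell^{-1/4}$ of $W_i(\cdot|x^+_i)$ in the maximum norm, and no otherwise. By Hoeffding's inequality, an honest vote correctly indicates whether $\theta\in\Dc$, except with probability $O(e^{-2\sqrt\ell})$.

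A \emph{poll} of a known function of $\theta$ encodes its value in binary. It decides each bit by the majority in a vote of length $\lceil N^{1/4}\rceil$.

The detector $f^*$ works in \emph{attempts}. An attempt starts with the candidate list $\Lc=\Theta$, the flagged set $\Fc=\emptyset$ and a vector of deficits $Z(\Bc,j)=0$. The deficit $Z(\Bc,j)$ records how far the evidence against $(\Bc,j)$ has fallen behind schedule. The search repeats the following round, with all ties broken by a fixed rule.

\begin{enumerate}
\item Let $w=Z/\|Z\|_1$ (uniform if $Z=0$) and $\rho=(\kappa(\Fc,w)-E)/R$. For each $i$, take $(P_i,z_i)$ attaining \eqref{eq:G}, and round $P_i$ to a nearest type of length $n$.
\item Distribute the states of $\Lc$ as evenly as possible over the tuples $(\bm x_1,\dots,\bm x_s)$ in which $\bm x_i\in\Xc^n$ has type $P_i$. Give each state outside $\Lc$ the constant words $(z_i,\dots,z_i)$. Use this assignment as the queries for $n$ steps, and let $\bm y_i$ be the reports of sensor $i$.
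\item Poll the joint types of $(\bm x_i(\theta),\bm y_i)$ for $i\in\Sc$, which takes $O(\log n)$ bits. Delete from $\Lc$ every state whose joint types differ from the result. Abort if $\Lc$ becomes empty. Otherwise write the result as $(P_i\circ V_i)_{i\in\Sc}$ and compute
\[
u=\sum_iI(P_i,V_i),\qquad e(\Bc,j)=\sum_{i\notin\Bc}d^j_i(P_i,z_i,V_i),\qquad
\Delta(\Bc,j)=e(\Bc,j)-\frac{Eu}R+\kappa(\Fc,\Bc)\Big(\frac uR-1\Big).
\]
\item If some sensors outside $\Fc$ have $\|P_i\circ V_i-P_i\circ W_i\|_\infty>n^{-1/4}$, add them to $\Fc$, and abort if now $|\Fc|>c$. If there are no such sensors, replace $Z$ by $\max\{Z-\Delta,0\}$, coordinate by coordinate.
\end{enumerate}

A subscript $r$ will refer to round $r$. The search ends after the first round $\bar r$ with $n\sum_{r\le\bar r}u_r\ge RN$. The detector then polls the rank of $\theta$ in $\Lc$, where states outside $\Lc$ are given rank $1$. It aborts if the result is not a valid rank, and otherwise obtains a candidate $\hat\theta$. Finally it holds a vote on $\{\hat\theta\}$ of length
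\[
\ell=\max\{N-n\bar r,\ n\}.
\]
It stops and outputs $\hat\theta$ if at most $c$ sensors are flagged or vote no. Otherwise it aborts. After any abort a new attempt begins.

The next lemma is deterministic, and it holds even if polls return wrong results. It is proved in Section~\ref{ap:detect}.

\begin{lemma}\label{lm:detect}
Uniformly over all sequences of reports, the following hold.

(1) An attempt has $O(n)$ rounds, polls $O(n\log n)$ bits and lasts at most $N+o(N)$ steps.

(2) If the search ends after $\bar r$ rounds with flagged set $\Fc$, then for every $\Bc$ and every $r_0\in\{1,\dots,\bar r+1\}$,
\begin{equation}\label{eq:ledger}
n\sum_{r<r_0}e_r(\Bc,1)+n\sum_{r_0<r\le\bar r}e_r(\Bc,2)+\kappa(\Fc,\Bc)(N-n\bar r)\ge EN-o(N).
\end{equation}
\end{lemma}

\begin{theorem}\label{th:detect}
Let $0<R<R_{\max}$. Uniformly over all attacks, $f^*$ has $D_N\le N+o(N)$ and $\alpha_N\le e^{-\gamma^*(R)N+o(N)}$. In particular, $\gamma(f^*,g)\ge\gamma^*(R)$ for every $g$.
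\end{theorem}

\begin{proof}
Fix $\theta$. Condition on the compromised set, which we call $\Bc$, and on everything that precedes a given attempt. The queries in Step~2 and in each vote are fixed at the start of their block. So within a block the honest reports have their nominal product law, whatever the attacker does.

We first show that the attempt outputs $\theta$ with probability $1-o(1)$. The honest sensors are a majority, so by a union bound over the polled bits all polls are correct with probability $1-o(1)$. In that case $\theta$ is never deleted. In a round with $\theta\in\Lc$, Hoeffding's inequality shows that the true joint type of an honest sensor exceeds the threshold of Step~4 with probability $O(e^{-2\sqrt n})$. Hence, with probability $1-o(1)$, no honest sensor is flagged, $\hat\theta=\theta$, and all honest sensors vote yes. The attempt then outputs $\theta$.

Next we bound the probability that the attempt outputs a wrong state. Such an outcome can be described by three items:
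\begin{itemize}
\item the sequence of poll results in Step~3, which determines $(P_i,z_i,P_i\circ V_i)$ in every round, as well as $\bar r$, $\ell$ and the final $\Fc$;
\item the round $r_0$ in which $\theta$ is deleted, with $r_0=\bar r+1$ if it never is;
\item a set $\Cc\supseteq\Fc$ containing all sensors that vote no in the final vote.
\end{itemize}
By Lemma~\ref{lm:detect}(1) there are $e^{o(N)}$ descriptions. Fix one.

In a round $r<r_0$ the state $\theta$ survives, so the input and output of every honest sensor have joint type $P_i\circ V_i$. By (T3), this has conditional probability at most $e^{-ne_r(\Bc,1)}$.

In a round $r>r_0$ the honest sensor $i$ has the constant input $z_i$. Its reports have type $P_iV_i$, because some state survives the round. By (T3), this has conditional probability at most $e^{-ne_r(\Bc,2)}$.

In the final vote every sensor $i\notin\Bc\cup\Cc$ has input $x^-_i$ and yet votes yes. By (T1), (T3) and continuity of the divergence, this has conditional probability at most
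\[
\exp\Big(-\ell\sum_{i\notin\Bc\cup\Cc}K_i+o(N)\Big)\le\exp\big(-\kappa(\Fc,\Bc)(N-n\bar r)+o(N)\big).
\]

By \eqref{eq:ledger}, the product of these bounds is at most $e^{-EN+o(N)}$, and so is its sum over all descriptions. The expected number of attempts is $1+o(1)$, and each lasts at most $N+o(N)$ steps. Both claims follow.
\end{proof}

\begin{theorem}\label{th:eq}
Let Assumptions~\ref{as:sensors}--\ref{as:know} hold. If $0<R<R_{\max}$, then $(f^*,g^*)$ is a Nash equilibrium with value \eqref{eq:value}: for all $f$ and $g$,
\[
\gamma(f,g^*)\le\gamma(f^*,g^*)=\gamma^*(R)\le\gamma(f^*,g).
\]
If $R\ge R_{\max}$, then $\gamma(f,g^*)=0$ for every $f$.
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lm:basic}(1) with Theorems~\ref{th:attack} and~\ref{th:detect}.
\end{proof}

\begin{remark}
The bounds of Theorem~\ref{th:detect} are uniform in the attack. So the optimal exponent is the same if the delay and the error probability are each evaluated under their own worst attack.
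\end{remark}

\section{Identical Sensors}\label{sec:closed}

Now let $W_i=W$, $C_i=C$ and $K_i=K$ for all $i$, and let $1\le c<s/2$. Then
\[
R_{\max}=(s-c)C,\qquad\kappa(\Fc,\Bc)=(s-2c+|\Fc\cap\Bc|)K.
\]
Let $Q^*$ be the capacity-achieving output distribution of $W$, which is unique, and define
\[
J\triangleq\max_z\KL\big(Q^*\,\|\,W(\cdot|z)\big),\qquad
E_0(\rho)\triangleq\max_P\min_V\big\{\KL(V\|W|P)+\rho I(P,V)\big\}.
\]
The constant $J>0$ is the red-alert exponent of~\cite{borade}. The function $E_0$ equals Gallager's function~\cite{csiszar}:
\[
E_0(\rho)=\max_P\ \Big\{-\log\sum_y\Big(\sum_xP(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}\Big\}.
\]
It is continuous and nondecreasing, and it is positive for $\rho>0$. The choices $V=W$ and $V(\cdot|x)\equiv Q^*$ give
\begin{equation}\label{eq:E0}
E_0(\rho)\le\min\{\rho C,\ J\}.
\end{equation}
Let $\rho^*>0$ be the unique root of $(s-c)\rho C+cE_0(\rho)=(s-2c)K$, and put
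\[
\rho'\triangleq\max\Big\{\rho^*,\ \frac{(s-2c)(K-J)}{(s-c)C}\Big\},\qquad
L_\rho(R)\triangleq\min\Big\{(s-2c)K-\rho R,\ (s-c)K-\frac KCR\Big\}.
\]
The following theorem is proved in Section~\ref{ap:closed}.

\begin{theorem}\label{th:closed}
For identical sensors, $1\le c<s/2$ and $0<R<(s-c)C$,
\[
L_{\rho'}(R)\le\gamma^*(R)\le L_{\rho^*}(R).
\]
The equality $\gamma^*(R)=L_{\rho^*}(R)$ holds at all these rates if and only if
\begin{equation}\label{eq:cond}
(s-2c)J\ge cE_0(\rho^*).
\end{equation}
In particular, it holds for every $W$ satisfying Assumption~\ref{as:sensors} when $s\ge3c$.
\end{theorem}

\begin{corollary}\label{co:cost}
For identical sensors and $1\le c<s/2$, the following hold.

(1) $\gamma^*(R)\to(s-2c)K$ as $R\to0$.

(2) $\gamma^*(R)$ strictly exceeds \eqref{eq:naive} for $0<R<(s-c)C$.

(3) The rate $R_0\triangleq cK/(K/C-\rho')$ lies in $(0,(s-c)C)$, and $\gamma^*(R)=(s-c)K-KR/C$ for $R_0\le R<(s-c)C$.
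\end{corollary}

\begin{proof}
Part (1) is immediate. Since $J$ and $E_0(\rho^*)$ are positive, $(s-c)\rho'C<(s-2c)K$. Hence both terms of $L_{\rho'}$ exceed \eqref{eq:naive}, and $0<R_0<(s-c)C$. For $R\ge R_0$, both $L_{\rho'}$ and $L_{\rho^*}$ equal their second term.
\end{proof}

\begin{remark}
Part (1) recovers the factor $s-2c$ of~\cite{li}. For binary inputs $K$ is the larger of the two divergences, whereas the smaller one appears in~\cite{li}. The reason is that an active detector chooses which input stands for its candidate. Part (3) says that at high rates the detector does as well as if the compromised sensors had been identified and removed in advance.
\end{remark}

\section{Numerical Example}\label{sec:num}

Suppose that each sensor answers a yes/no question and is wrong with probability $0.1$. Then $C\approx0.368$, $K\approx1.758$, $J\approx0.511$ and
\[
E_0(\rho)=J-(1+\rho)\log\cosh\frac{\log3}{1+\rho}.
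\]
For $s=10$, condition \eqref{eq:cond} holds for $c=1,\dots,4$. The graph of $\gamma^*$ therefore consists of two segments that meet at $R_0$. Evaluating the formulas gives the following table.

\begin{center}
\begin{tabular}{c|cccccc}
$c$&$\gamma^*(0^+)$&$\rho^*$&$R_0$&$\gamma^*(R_0)$&$R_{\max}$&$p^*$\\\hline
1&14.06&4.13&2.71&2.90&3.31&0.394\\
2&10.55&3.33&2.43&2.46&2.94&0.376\\
3&7.03&2.34&2.17&1.96&2.58&0.341\\
4&3.52&1.15&1.94&1.28&2.21&0.265
\end{tabular}
\end{center}

Here $p^*=1/(1+9^{1/(1+\rho^*)})$ is the error rate of the channel $V^\circ$ for a balanced question when $R<R_0$. It is below $1/2$, so at these rates the equilibrium attacker lets its sensors contribute to the search. Above $R_0$, the exponent exceeds \eqref{eq:naive} by the factor $(s-c)/(s-2c)$, which is $3$ for $c=4$.

For $s=7$ and $c=3$ we have $cE_0(\rho^*)\approx0.58>J$. Thus \eqref{eq:cond} can fail even for binary symmetric sensors, and the general formula \eqref{eq:value} is then needed.

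\section{Conclusion}\label{sec:conclusion}

We have determined the optimal error exponent of active sequential testing at every positive rate when a minority of the sensors is Byzantine, and we have given an equilibrium pair. The evidence collected during the search is part of the optimal solution. For identical sensors it lowers the cost of a compromised sensor from two sensors at rate zero to one at high rates. The results assume independent finite-alphabet sensors with positive transition probabilities and public, unrestricted queries. Secret queries, constrained queries and computationally efficient detectors are not treated here.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:basic}}\label{ap:basic}

By Assumption~\ref{as:sensors}, the quantities $I$, $d^1_i$ and $d^2_i$ are nonnegative, bounded and uniformly continuous functions of the joint law $P\circ V$. Hence $G$ is continuous in $(w,\rho)$.

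If $w$ is the point mass at $(\Bc,1)$ and $\rho=0$, then $G=0$. This triple is feasible for all $\Fc$ and $\Bc$. Every feasible triple satisfies
\begin{equation}\label{eq:rhobound}
\rho R_{\max}\le\rho\sum_{i\notin\Fc}C_i\le G(\Fc,w,\rho)\le\kappa(\Fc,w).
\end{equation}
So the feasible set is nonempty and compact, and the minimum is attained.

If $R<R_{\max}$, then \eqref{eq:rhobound} gives $\kappa(\Fc,w)-\rho R\ge\kappa(\Fc,w)(1-R/R_{\max})>0$. Conversely, let $\Fc$ be a set of size $c$ attaining $R_{\max}$, and let $w$ be the point mass at $(\Fc,1)$. A channel $V$ with equal rows gives $G_i=0$ for $i\in\Fc$, so $G=\rho R_{\max}$. Thus $\rho=\kappa(\Fc,w)/R_{\max}$ is feasible, and $\gamma^*(R)\le0$ for $R\ge R_{\max}$. This proves (1).

The feasible triples with $\rho=0$ found above show that $\gamma^*(R)\le\kappa(\Fc,\Bc)$ for all $\Fc$ and $\Bc$. So the number $\rho$ in (2) is nonnegative. Every $\tilde\rho>\rho$ has $\kappa(\Fc,w)-\tilde\rho R<\gamma^*(R)$, so $(\Fc,w,\tilde\rho)$ is infeasible. Letting $\tilde\rho\downarrow\rho$ proves (2).\hfill$\square$

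\subsection{Proof of Lemma~\ref{lm:attack}}\label{ap:attack}

For large $N$ we have $\alpha_N\le e^{-EN}$ and $D_N\le N+o(N)$. Fix $(\Bc,j)$ with $w(\Bc,j)>0$. The strategy $g^*$ runs the corresponding delay attack with probability bounded away from zero, and the decoy attack with probability of order $1/N$. Hence $t\le T_{\Bc,j}=O(N)$. Moreover, under either attack and in every state, the error probability is at most $\epsilon\triangleq N^2e^{-EN}$ for large $N$.

Let $\Pb$ and $\Eb$ refer to the delay attack with $\theta$ uniform. We write $\Pb(H_\tau)$ for the probability mass function of $H_\tau$ evaluated at $H_\tau$.

\textbf{Part (1): the first stage.} For a history $h$, let $\mathsf f(h)$ be the product of the probabilities with which the detector makes the choices recorded in $h$. Put
\[
\mathsf V=\prod_{k\le\tau}\prod_iV_{k,i}(y_{k,i}|q_{k,i}(\theta)),\qquad\mathsf Q=\prod_{k\le\tau}\prod_iQ_{k,i}(y_{k,i}).
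\]
The mass of the pair $(\theta,H_\tau)$ is $M^{-1}\mathsf f(H_\tau)\mathsf V$. Hence $\beta(\cdot|H_\tau)$ is the conditional law of $\theta$ given $H_\tau$, and
\begin{equation}\label{eq:joint}
M^{-1}\mathsf f(H_\tau)\mathsf V=\Pb(H_\tau)\beta(\theta|H_\tau).
\end{equation}
In the same way, given $\{\tau\ge k\}$, the queries up to time $k$ and the reports before slot $(k,i)$, the pair $(q_{k,i}(\theta),y_{k,i})$ has law $P_{k,i}\circ V_{k,i}$. All channel entries are at least $p_0/N$, and $t<\infty$. We may therefore take conditional expectations term by term, which gives
\begin{equation}\label{eq:means}
\Eb\log\frac{\mathsf V}{\mathsf Q}=U,\qquad
\Eb\log\frac{\mathsf V}{\Lambda^\Bc_\tau(\theta)}=\sum_{i\notin\Bc}A^1_i,\qquad
\Eb\sum_{k\le\tau}\log\frac{Q_{k,i}(y_{k,i})}{W_i(y_{k,i}|z_{k,i})}=A^2_i .
\end{equation}

Consider the total weight of the states that have not yet entered any $\Ac_k$. It starts at $M$, it is multiplied by $Q_{k,i}(y_{k,i})$ at slot $(k,i)$, and it can only decrease when states enter some $\Ac_k$. Summing the left side of \eqref{eq:joint} over the states compatible with $H_\tau$ therefore gives
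\begin{equation}\label{eq:marginal}
\Pb(H_\tau)\le\mathsf f(H_\tau)\mathsf Q .
\end{equation}

Unless the detector errs, $\theta$ lies in $\Ac_\tau$, which has at most $\binom sc+1$ elements. So the conditional entropy of $\theta$ given $H_\tau$ is at most $\log2+\log(\binom sc+1)+\epsilon\log M=O(1)$. Jensen's inequality gives $\Eb\log(1/\pi(\tau))\le2\log(t+2)$. Together,
\begin{equation}\label{eq:guess}
\Eb\log\frac1{\pi(\tau)\beta(\theta|H_\tau)}=O(\log N).
\end{equation}

\textbf{Part (2): inequality \eqref{eq:info}.} For each $k$, the numbers $\mathsf f(h)\prod_{l\le k}\prod_iQ_{l,i}(y_{l,i})$ sum to at most one over the histories $h$ of length $k$. After multiplication by $\pi(k)$, they sum to at most one over all finite histories. By nonnegativity of the divergence, and then by \eqref{eq:joint}, \eqref{eq:means} and \eqref{eq:guess},
\[
0\le\Eb\log\frac{\Pb(H_\tau)}{\pi(\tau)\mathsf f(H_\tau)\mathsf Q}=U-\log M+O(\log N).
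\]

\textbf{Part (3): inequality \eqref{eq:evid}.} Run the decoy attack $(\Bc,j)$ with a true state that is uniform if $j=1$ and equal to $1$ if $j=2$. Let $\Pb'$ be the resulting law of
\[
(\tilde\theta,\ \text{true state},\ \sigma,\ H_T),
\]
where all outcomes with $T=\infty$ or $\sigma>T$ are merged into one extra point. We compare $\Pb'$ with the law of $(\theta,\theta',\tau,H_T)$ under $\Pb$, which we also denote by $\Pb$.

Consider the event that $\hat\theta$ equals the first coordinate and differs from the second. It has probability at least $1-\epsilon-1/M$ under $\Pb$ and at most $\epsilon$ under $\Pb'$. The data processing inequality gives
\begin{equation}\label{eq:dpi}
\KL(\Pb\|\Pb')\ge(1-\epsilon-1/M)\log(1/\epsilon)-\log2=EN-o(N).
\end{equation}

We now bound this divergence from above. The detector's factors cancel in the likelihood ratio. After time $\tau$, under both laws, the sensors in $\Cc$ report according to the second coordinate and those in $\Bc\setminus\Cc$ according to the first. So the times after $\tau$ contribute
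\[
S=\sum_{\tau<k\le T}\ \sum_{i\notin\Bc\cup\Cc}\log\frac{W_i(y_{k,i}|q_{k,i}(\theta))}{W_i(y_{k,i}|q_{k,i}(\theta'))}
\]
to the log-likelihood ratio. Each summand is bounded and has conditional mean at most $K_i$. By the choice of $\Cc$,
\begin{equation}\label{eq:second}
\Eb[S]\le\kappa(\Fc,\Bc)(T_{\Bc,j}-t).
\end{equation}

For $j=1$, the log-likelihood ratio equals
\[
\log\frac{\mathsf V}{\Lambda^\Bc_\tau(\theta)}+\log\frac{\Lambda^\Bc_\tau(\theta)}{\Lambda^\Bc_\tau(\theta')}+\log\frac1{\pi(\tau)\beta(\theta|H_\tau)}+S .
\]
The second term vanishes if $\tau=0$. If $\tau\ge1$, then $\theta\notin\Ac_{\tau-1}$, so some $\vartheta\ne\theta$ maximizes $\Lambda^\Bc_{\tau-1}$. Hence
\[
\Lambda^\Bc_\tau(\theta')\ge\Lambda^\Bc_\tau(\vartheta)\ge(p_0/N)^s\Lambda^\Bc_{\tau-1}(\vartheta)\ge(p_0/N)^s\Lambda^\Bc_{\tau-1}(\theta)\ge(p_0/N)^s\Lambda^\Bc_\tau(\theta),
\]
and the second term is at most $s\log(N/p_0)$.

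For $j=2$, equations \eqref{eq:joint} and \eqref{eq:marginal} show that the log-likelihood ratio is at most
\[
\sum_{i\notin\Bc}\sum_{k\le\tau}\log\frac{Q_{k,i}(y_{k,i})}{W_i(y_{k,i}|z_{k,i})}+\log\frac1{\pi(\tau)}+S .
\]

In both cases \eqref{eq:means}, \eqref{eq:guess} and \eqref{eq:second} give
\[
\KL(\Pb\|\Pb')\le\sum_{i\notin\Bc}A^j_i+\kappa(\Fc,\Bc)(T_{\Bc,j}-t)+O(\log N).
\]
Together with \eqref{eq:dpi}, this proves \eqref{eq:evid}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lm:detect}}\label{ap:detect}

We consider only rounds that are completed without an abort, and at first only those among the first $2n$. Let $\Fc_r$ be the flagged set at the start of round $r$. Call a round \emph{regular} if it flags no new sensor. At most $c$ rounds are not regular, and $u_r$, $e_r$ and $\Delta_r$ are uniformly bounded.

\textbf{The deficits stay small.} In a regular round, $\phi_i(P_i,z_i,V_i)\ge G_i-o(1)$ for every $i$. For $i\notin\Fc_r$, this holds because $P_i\circ V_i$ is within $n^{-1/4}$ of $P_i\circ W_i$. For $i\in\Fc_r$, it holds because \eqref{eq:G} takes the minimum over $V$. In both cases we use uniform continuity in the joint law, the $O(1/n)$ rounding error and the boundedness of $\rho$. With the $w$ and $\rho$ of that round, Lemma~\ref{lm:basic}(2) gives
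\[
\langle w,\Delta_r\rangle=\sum_i\phi_i(P_i,z_i,V_i)-\kappa(\Fc_r,w)\ge-o(1).
\]
Let $Z_r$ be the deficit vector after round $r$. Since $Z_{r-1}=\|Z_{r-1}\|_1w$ and $\|Z_{r-1}\|_1=O(n)$, a regular round satisfies
\[
\|Z_r\|_2^2\le\|Z_{r-1}-\Delta_r\|_2^2\le\|Z_{r-1}\|_2^2+o(n).
\]
The other rounds leave $Z$ unchanged. Summing over at most $2n$ rounds gives $\|Z_r\|_2=o(n)$. In regular rounds we also have $\Delta_r\ge Z_{r-1}-Z_r$. Therefore, for every interval $\mathcal I$ of rounds and every $(\Bc,j)$,
\begin{equation}\label{eq:interval}
\sum_{r\in\mathcal I}\Delta_r(\Bc,j)\ge-o(n).
\end{equation}

Suppose that $\Fc_r$ is constant on $\mathcal I$, and choose a set $\Bc$ containing it. Then $e_r(\Bc,1)=o(1)$ in the regular rounds of $\mathcal I$. Since $Eu_r\ge0$ and $\kappa(\Fc_r,\Bc)>0$, inequality \eqref{eq:interval} yields
\begin{equation}\label{eq:epoch}
\sum_{r\in\mathcal I}\Big(\frac{u_r}R-1\Big)\ge-o(n).
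\end{equation}
The rounds split into at most $c+1$ intervals of this kind.

\textbf{Part (1).} The rule for ending the search ensures that $\sum_ru_r/R\le N/n+O(1)$. By \eqref{eq:epoch}, the number of rounds under consideration is at most $N/n+o(n)$. For large $N$ this is less than $2n$, so the restriction to the first $2n$ rounds was vacuous. The blocks of Step~2, including that of a possible aborted round, and the final vote therefore take at most $N+o(N)$ steps in total.

It remains to count the polled bits. While $|\Lc|\ge|\Xc|^{sn}$, each tuple in Step~2 receives at most twice the average number of states. By (T1) and (T2), such a round multiplies $|\Lc|$ by at most $2(n+1)^{s|\Xc|}e^{-nu_r}$. The list never grows, so at the end of the search
\[
|\Lc|\le\max\big\{|\Xc|^{sn},\ Me^{-RN}e^{O(n\log n)}\big\}=e^{O(n\log n)}.
\]
Thus the attempt polls $O(n\log n)$ bits, which takes $O(N^{3/4}\log N)=o(N)$ steps.

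\textbf{Part (2).} Apply \eqref{eq:interval} with $j=1$ to the rounds before $r_0$, and with $j=2$ to those after it. Round $r_0$ changes the sums by $O(1)$, so
\[
\sum_{r<r_0}e_r(\Bc,1)+\sum_{r_0<r\le\bar r}e_r(\Bc,2)\ge E\sum_{r\le\bar r}\frac{u_r}R-\sum_{r\le\bar r}\kappa(\Fc_r,\Bc)\Big(\frac{u_r}R-1\Big)-o(n).
\]
We have $\kappa(\Fc_r,\Bc)\le\kappa(\Fc,\Bc)$. Applying \eqref{eq:epoch} on each interval where $\Fc_r$ is constant gives
\[
\sum_{r\le\bar r}\kappa(\Fc_r,\Bc)\Big(\frac{u_r}R-1\Big)\le\kappa(\Fc,\Bc)\sum_{r\le\bar r}\Big(\frac{u_r}R-1\Big)+o(n).
\]
Finally, $\sum_{r\le\bar r}u_r/R=N/n+O(1)$. Substituting this and multiplying by $n$ gives \eqref{eq:ledger}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:closed}}\label{ap:closed}

Write $m=s-2c$ and $h=s-c$.

\textbf{Part (1): upper bound.} Let $|\Fc|=c$, and let $w$ be the point mass at $(\Bc,1)$. If $\Bc\cap\Fc=\emptyset$, then $\kappa=mK$ and $G=h\rho C+cE_0(\rho)$, so $\rho^*$ is feasible. If $\Bc=\Fc$, then $\kappa=hK$ and $G=h\rho C$, so $K/C$ is feasible. Hence $\gamma^*\le L_{\rho^*}$.

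\textbf{Part (2): lower bound.} Put $E=L_{\rho'}(R)$ and $a=\min\{E_0(\rho^*),\,mJ/c\}$, so that $h\rho'C+ca=mK$. For $0\le b\le c$ let $\rho_b=((m+b)K-E)/R$. The definition of $E$ gives
\begin{equation}\label{eq:rhob}
\rho_b\ge\rho_0\ge\rho'\ge\rho^*,\qquad\rho_c\ge K/C.
\end{equation}

Let $(\Fc,w,\rho)$ be feasible. For every $i$ let $z_i$ attain $J$. For $i\notin\Fc$, let $P_i$ achieve capacity and let $V_i=W$. For $i\in\Fc$, let $P_i$ attain the maximum in the definition of $E_0(\rho^*)$, and let $V_i$ minimize $\phi_i(P_i,z_i,\cdot)$. Define $u$ and $e(\Bc,j)$ as in Step~3 of the detector. Then $u\ge hC>0$ and
\begin{equation}\label{eq:fixed}
\rho u+\sum_{\Bc,j}w(\Bc,j)e(\Bc,j)\le G(\Fc,w,\rho)\le\kappa(\Fc,w).
\end{equation}

Fix $(\Bc,j)$, and put $b=|\Fc\cap\Bc|$ and $l=|\Fc\setminus\Bc|\le c-b$. We claim that
\begin{equation}\label{eq:claim}
e(\Bc,j)+\rho_bu\ \ge\ (s-b-l)\rho_bC+la\ \ge\ h\rho_bC+(c-b)a\ \ge\ (m+b)K.
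\end{equation}
For the first inequality, the sensors outside $\Fc$ contribute $(s-b-l)C$ to $u$. If $j=1$, each $i\in\Fc\setminus\Bc$ contributes a further $d^1_i+\rho_bI(P_i,V_i)\ge E_0(\rho^*)\ge a$. If $j=2$, the sensors outside $\Fc\cup\Bc$ give $e(\Bc,2)\ge mJ\ge la$. The second inequality holds because $\rho_bC\ge\rho^*C\ge a$, by \eqref{eq:rhob} and \eqref{eq:E0}. In the third, both sides are affine in $b$, and \eqref{eq:rhob} gives the inequality at $b=0$ and at $b=c$.

Averaging \eqref{eq:claim} with the weights $w$ gives
\[
\frac{\kappa(\Fc,w)-E}R\,u+\sum_{\Bc,j}w(\Bc,j)e(\Bc,j)\ge\kappa(\Fc,w).
\]
Comparison with \eqref{eq:fixed} shows that $\rho\le(\kappa(\Fc,w)-E)/R$. Thus every feasible triple has $\kappa(\Fc,w)-\rho R\ge E$, and $\gamma^*\ge L_{\rho'}$.

\textbf{Part (3): the condition for equality.} If \eqref{eq:cond} holds, then $\rho'=\rho^*$ and the two bounds agree. By \eqref{eq:E0}, this is the case whenever $m\ge c$.

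Suppose instead that $mJ<cE_0(\rho^*)$. Since $h\rho^*C<mK$, the two terms of $L_{\rho^*}$ are equal at the rate $R_1=cK/(K/C-\rho^*)\in(0,hC)$. Take disjoint sets $\Fc$ and $\Bc$ of size $c$. For small $\eta>0$, let $w$ put mass $1-\eta$ on $(\Fc,1)$ and mass $\eta$ on $(\Bc,2)$, and let $\rho=(1-\eta)K/C+\eta\rho^*$. Then
\[
\kappa(\Fc,w)=(1-\eta)hK+\eta mK,\qquad\kappa(\Fc,w)-\rho R_1=L_{\rho^*}(R_1).
\]
For $i\in\Fc$ we have $\lambda^1_i=0$, and the choice $V(\cdot|x)\equiv W(\cdot|z)$ gives $G_i=0$. For $i\in\Bc$ we have $\lambda^2_i=0$, so $G_i=\rho C$. Each of the other $m$ sensors has
\[
G_i=\max_{P,z}\big\{\rho I(P,W)+\eta\KL(PW\|W(\cdot|z))\big\}\le\rho C+\eta J+o(\eta)\quad\text{as }\eta\to0.
\]
Indeed, a maximizer satisfies $I(P,W)\ge C-O(\eta)$, so $PW\to Q^*$ by compactness and the uniqueness of $Q^*$. Consequently
\[
G(\Fc,w,\rho)-\kappa(\Fc,w)\le\eta\big(mJ-cE_0(\rho^*)\big)+o(\eta)<0
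\]
for small $\eta$. A slightly larger $\rho$ is then still feasible, and so $\gamma^*(R_1)<L_{\rho^*}(R_1)$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{li} Z. Li, Y. Mo, and F. Hao, ``Game theoretical approach to sequential hypothesis test with Byzantine sensors,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019, arXiv:1909.02909.
\bibitem{burnashev} M. V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol. 12, no. 4, 1976.
\bibitem{yamamoto} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 6, 1979.
\bibitem{marano} S. Marano, V. Matta, and L. Tong, ``Distributed detection in the presence of Byzantine attacks,'' \emph{IEEE Trans. Signal Process.}, vol. 57, no. 1, 2009.
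\bibitem{ren} X. Ren, J. Yan, and Y. Mo, ``Binary hypothesis testing with Byzantine sensors: Fundamental tradeoff between security and efficiency,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 6, 2018.
\bibitem{fellouris} G. Fellouris, E. Bayraktar, and L. Lai, ``Efficient Byzantine sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 5, 2018.
\bibitem{huang} Y.-C. Huang, Y.-J. Huang, and S.-C. Lin, ``Asymptotic optimality in Byzantine distributed quickest change detection,'' arXiv:1909.02686, 2019.
\bibitem{mallick} A. Mallick and I. Chebolu, ``What information survives authenticated Byzantine communication?'' arXiv:2611.30473, 2026.
\bibitem{pan} J. Pan, Y. Li, and V. Y. F. Tan, ``Asymptotic Nash equilibrium for the $M$-ary sequential adversarial hypothesis testing game,'' arXiv:2206.09620, 2022.
\bibitem{modak} E. Modak, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, ``Sequential adversarial hypothesis testing,'' arXiv:2511.10181, 2025.
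\bibitem{naghshvar} M. Naghshvar and T. Javidi, ``Active sequential hypothesis testing,'' \emph{Ann. Statist.}, vol. 41, no. 6, 2013.
\bibitem{tsiligkaridis} T. Tsiligkaridis, B. M. Sadler, and A. O. Hero, ``Collaborative 20 questions for target localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 4, 2014.
\bibitem{tchamkerten} A. Tchamkerten and \.I. E. Telatar, ``Variable length coding over an unknown channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.
\bibitem{mahajan} A. Mahajan and S. Tatikonda, ``Opportunistic capacity and error exponent regions for compound channel with feedback,'' arXiv:0911.2023, 2009.
\bibitem{berlin} P. Berlin, B. Nakibo\u{g}lu, B. Rimoldi, and \.I. E. Telatar, ``A simple converse of Burnashev's reliability function,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 7, 2009.
\bibitem{ahlswede} R. Ahlswede, ``Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 25, 1973.
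\bibitem{kudryashov} B. D. Kudryashov, ``On message transmission over a discrete channel with noiseless feedback,'' \emph{Probl. Inf. Transm.}, vol. 15, no. 1, 1979.
\bibitem{borade} S. Borade, B. Nakibo\u{g}lu, and L. Zheng, ``Unequal error protection: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 12, 2009.
\bibitem{nakiboglu} B. Nakibo\u{g}lu, S. K. Gorantla, L. Zheng, and T. P. Coleman, ``Bit-wise unequal error protection for variable-length block codes with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 3, 2013.
\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, no. 1, 1956.
\bibitem{tassiulas} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, no. 12, 1992.
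\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{csiszar} I. Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, no. 1, 1995.
\end{thebibliography}

\end{document}
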